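# The Number of Gaussian Measurements for Exact Sparse Recovery with Multiple Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple orthogonal least squares (MOLS) selects $M$ indices per iteration. Li and Zhang stated that, for every $M\le K$, it recovers all $K$-sparse signals in $\mathbb R^n$ in $\lceil 6K/M\rceil$ iterations when $\delta_{7K}\le0.094$, and hence from $O(K\ln(n/K))$ Gaussian measurements. We show that both bounds fail for large $M$, and we find the correct ones for noiseless Gaussian measurements. If $n\ge MK$, then for almost every $m\times n$ matrix, recovering all $K$-sparse signals requires at least $K$ iterations and $m>M(K-1)$. Conversely, if $MK+CK\ln n\le m<n$, then with high probability a Gaussian matrix allows recovery of all $K$-sparse signals within $K+10K/M$ iterations, and within $K$ iterations if $M\ge80$. For $2\le K\le n^{1/4}$ and large $n$, the required number of Gaussian measurements has order $K(M+\ln n)$, and it is $(1+o(1))MK$ when $M/\ln n\to\infty$. The same bounds hold for generalized orthogonal matching pursuit.

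**Key words** sparse signal recovery; multiple orthogonal least squares (MOLS); lower bound; Gaussian matrix; restricted isometry property (RIP)

**2020 MR Subject Classification** 94A12; 65F22; 60B20

## 1 Introduction

Multiple orthogonal least squares (MOLS) [2] is a greedy method for finding a $K$-sparse signal $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\tag{1.1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf w$ is noise. Each iteration ranks the unused columns by how much each would reduce the residual on its own, and accepts the best $M$ (Table 1). Generalized orthogonal matching pursuit (gOMP) [3] is the same procedure with the columns ranked by their absolute inner product with the residual.

**Table 1** The MOLS algorithm with zero tolerance

| Step | Operation |
|---|---|
| Input | $\mathbf A$, $\mathbf y$, and integers $1\le M\le K$ |
| Start | $k=0$, $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$ |
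| Loop | While $k<m/M$ and $\mathbf r^k\ne\mathbf 0$, perform the next two steps. |
| Select | Let $S^{k+1}$ consist of the $M$ indices $i\notin T^k$ with the smallest $\Vert\mathbf P^\perp_{T^k\cup\{i\}}\mathbf y\Vert_2$, with ties going to smaller indices. Put $T^{k+1}=T^k\cup S^{k+1}$. |
| Fit | Let $\mathbf x^{k+1}$ be a least squares solution supported in $T^{k+1}$. Put $\mathbf r^{k+1}=\mathbf y-\mathbf A\mathbf x^{k+1}$ and increase $k$ by one. |
| Output | Keep the at most $K$ indices of $T^k$ with the largest coefficients in magnitude, and refit. |

Guarantees that cover all sparse signals at once are usually based on the following property.

**Definition 1.1** ([11]) The restricted isometry constant $\delta_s$ of $\mathbf A$ is the least $\delta\ge0$ such that $\big|\|\mathbf A\mathbf u\|_2^2-\|\mathbf u\|_2^2\big|\le\delta\|\mathbf u\|_2^2$ for every $s$-sparse $\mathbf u$.

For $M\ge2$ and unit columns, Wang and Li [2] proved exact recovery by MOLS within $K$ iterations under

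$$\delta_{MK}<\frac{\sqrt M}{\sqrt K+2\sqrt M},\tag{1.2}$$

and Kim and Shim [4] sharpened this condition. For gOMP, Wang, Kwon, Li and Shim [5] obtained recovery within $\max\{K,\lfloor8K/M\rfloor\}$ iterations under

$$\delta_{\max\{9,M+1\}K}\le 1/8.\tag{1.3}$$

A normalized Gaussian matrix has $\delta_s\le\delta$ with high probability once $m$ is of order $\delta^{-2}s\ln(en/s)$ [12, 13]. Thus even (1.3) calls for order $MK\ln(en/(MK))$ rows.

Li and Zhang [1] stated a stronger result: for unit columns and any $M\le K$,

$$\delta_{7K}\le0.094\quad\Longrightarrow\quad\|\mathbf r^{\lceil6K/M\rceil}\|_2\le\xi_0\|\mathbf w\|_2,\tag{1.4}$$

where $\xi_0$ depends only on $\delta_{7K}$. They concluded that $O(K\ln(n/K))$ Gaussian measurements suffice, with no dependence on $M$.

In this paper we determine how far such bounds can go when $\mathbf w=\mathbf 0$. We show that (1.4) is false for $M\ge7$, and that no condition $\delta_{cK}\le\delta$ with fixed $c,\delta>0$ guarantees recovery for all $M$. Let $m_*$ be the number of Gaussian measurements needed to recover all $K$-sparse signals. For $2\le K\le n^{1/4}$ and large $n$, we prove

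$$\max\Big\{M(K-1),\ \tfrac1{20}K\ln n\Big\}<m_*\le\lceil MK+CK\ln n\rceil.\tag{1.5}$$

The costs $M$ and $\ln n$ therefore add, whereas in (1.3) they multiply. The measurement bound of [1] is correct precisely when $M=O(\ln n)$. For $M\gg\ln n$, the two sides of (1.5) agree to first order, and recovery succeeds even though the selected columns, most of them wrong, may span all but a vanishing fraction of the $m$ dimensions.

Section 2 states the results and compares them with earlier work. Section 3 proves that the lower bounds are attained, and Section 4 concludes. The appendices contain the proofs of the lower bounds and the auxiliary lemmas.

**Notation:** Let $\Omega=\{1,\dots,n\}$, $T=\operatorname{supp}(\mathbf x)$ and $F^k=T\setminus T^k$. The vector $\mathbf x_\Lambda$ agrees with $\mathbf x$ on $\Lambda$ and vanishes elsewhere. We write $\mathbf A_i$ for the $i$-th column of $\mathbf A$, and $\mathbf P_\Lambda^\perp$ for the projector onto the orthogonal complement of the columns indexed by $\Lambda$. The vectors $\mathbf e_i$ form the standard basis, and $\|\cdot\|$ is the Euclidean norm. A *Gaussian* matrix or vector has independent $\mathcal N(0,1)$ entries. From now on $\mathbf w=\mathbf 0$ and $1\le M\le K$. A signal is *recovered within $k$ iterations* if $\mathbf x^j=\mathbf x$ for some $j\le k$. This requires $T\subseteq T^j$, and the output step cannot supply a missing index.

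## 2 Sparse Recovery With MOLS

### 2.1 Observations

For $|\Lambda|<m$, define the *score* of $\mathbf a\in\mathbb R^m$ by

$$\sigma_\Lambda(\mathbf a,\mathbf y)=\frac{|\langle\mathbf a,\mathbf P_\Lambda^\perp\mathbf y\rangle|}{\nu\,\|\mathbf P_\Lambda^\perp\mathbf y\|},\qquad \nu=\begin{cases}\|\mathbf P_\Lambda^\perp\mathbf a\|&\text{for MOLS},\\ \sqrt{m-|\Lambda|}&\text{for gOMP}.\end{cases}\tag{2.1}$$

The score is zero if the denominator vanishes. Both algorithms select the $M$ unused indices with the largest $\sigma_{T^k}(\mathbf A_i,\mathbf y)$. For MOLS this is [2, Proposition 1]. It also shows that the selections of MOLS do not change when the columns are normalized.

**Lemma 2.1** Fix $\mathbf y$ and linearly independent columns indexed by $\Lambda$, with $\mathbf P_\Lambda^\perp\mathbf y\ne\mathbf 0$. Put $d=m-|\Lambda|$ and let $\mathbf a$ be Gaussian. The law of $\sigma_\Lambda(\mathbf a,\mathbf y)$ has no atoms, except for MOLS with $d=1$, where the score is almost surely $1$. If $d\ge3$, it has a density bounded by $\sqrt d$.

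**Proof** For gOMP the score has the law of $|\mathcal N(0,1)|/\sqrt d$. For MOLS it is the absolute value of one coordinate of a uniform point on the unit sphere of $\mathbb R^d$. For $d\ge3$ its density is at most $2\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))\le\sqrt{2d/\pi}$. □

The residual is $\mathbf r^k=\mathbf P^\perp_{T^k}\mathbf A\mathbf x_{F^k}$. If one entry dominates $\mathbf x_{F^k}$, the scores say almost nothing about the other entries, so an iteration can use $M$ dimensions to find one support index. This gives the lower bound $M(K-1)$. The harder task is to show that the wrong indices cost little more than the dimensions they occupy.

### 2.2 Main Results

Theorems 2.2–2.4 and Corollary 2.5 hold for both MOLS and gOMP.

**Theorem 2.2** Let $K\ge2$.

(i) If $n\ge MK$, then for Lebesgue almost every $\mathbf A\in\mathbb R^{m\times n}$ there is a $K$-sparse signal that is not recovered within $K-1$ iterations. Its residuals satisfy $\mathbf r^k\ne\mathbf 0$ whenever $k\le K-1$ and $kM<m$. If $m\le M(K-1)$, this signal is never recovered.

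(ii) Let $\mathbf A$ be Gaussian, let $m+M\le n-K$, and let $\mathbf x$ be the indicator vector of the last $K$ indices. The probability that any index of $T$ is ever selected is at most

$$Ke^{m/K}\Big(\frac{m+M}{n-K+1}\Big)^{1/2}.\tag{2.2}$$

**Proof** See Appendix A. □

The next example shows that additional rows and iterations do not rescue an RIP condition of order $O(K)$.

**Theorem 2.3** Let $M\ge2$ and $K\ge4$, and let $m\ge M(K-1)$ be any multiple of $M$. There is an explicit $m\times(m+1)$ matrix with unit columns, any $m$ of them linearly independent, such that

$$\delta_s\le\frac{s-1}{(M-1)(K-2)-1}\qquad\text{for all }s\ge1,\tag{2.3}$$

and some $K$-sparse signal is never recovered.

**Proof** See Appendix B. □

Gaussian matrices nevertheless come close to the limits set by Theorem 2.2.

**Theorem 2.4** There is an absolute constant $C$ with the following property. Let $\mathbf A$ be Gaussian and let

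$$MK+CK\ln n\le m<n.\tag{2.4}$$

With probability at least $1-n^{-K}$, every $K$-sparse signal is recovered within $K+\lfloor10K/M\rfloor$ iterations, and within $K$ iterations if $M\ge80$.

**Proof** See Section 3. □

**Corollary 2.5** Let $m_*$ be the least $m$ for which a Gaussian matrix allows recovery of all $K$-sparse signals with probability at least $1/2$. If $2\le K\le n^{1/4}$ and $n$ exceeds an absolute constant, then (1.5) holds. In this range $m_*$ has order $K(M+\ln n)$, and $m_*=(1+o(1))MK$ as $M/\ln n\to\infty$.

**Proof** For large $n$ the right side of (1.5) is less than $n$, so Theorem 2.4 applies. Theorem 2.2(i) gives $m_*>M(K-1)$. For $m\le\frac1{20}K\ln n$, the bound (2.2) is $O(n^{-3/40}\sqrt{\ln n})$. Finally, $M/\ln n\to\infty$ forces $K\to\infty$. □

**Remark 2.6** (Comparison with [1]) Let $7\le M\le K$, $n\ge MK$ and $m\ge7K$. Then $k=\lceil6K/M\rceil$ satisfies $k\le K-1$ and $kM<m$. By Theorem 2.2(i), the conclusion of (1.4) fails for almost every matrix with unit columns. For $M\ge80$, Theorem 2.3 gives matrices with $\delta_{7K}\le0.094$ on which no number of iterations suffices. The passage from (3.13) to (3.17) in [1] uses $|F^k_{L-1}|=2^{L-1}M-1$, but for $L=1$ that set is defined to be empty.

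**Remark 2.7** (Comparison with [5–7]) Recovery conditions whose RIP order is $O(K)$, independently of $M$, are also stated in [5, (7)], in [6], and, with a spark assumption, in Theorem 1 of the preprint [7]. Theorem 2.3 shows that such conditions cannot hold for all $M$. For fixed $\delta>0$, a sufficient condition $\delta_s\le\delta$ needs $s$ of order at least $MK$. For small fixed $\delta$, this in turn needs order $MK\ln(en/(MK))$ rows [13, Chapter 10]. In the range of Corollary 2.5, Theorem 2.4 improves on that number by a factor of order $\min\{M,\ln n\}$.

**Remark 2.8** (Comparison with [7, 8]) Xu [7] observed numerically that gOMP can need $K$ iterations on rapidly decaying signals, which is the mechanism behind Theorem 2.2(i). The closest Gaussian result is that of Hashemi and Vikalo [8]. They give an $O(K\ln n)$ measurement bound for an accelerated form of MOLS under the restriction $M\le m/K$. Their signal is fixed before the matrix is drawn. In Theorem 2.4 one matrix serves all signals, with no restriction on the sizes of their entries.

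## 3 Proof of Theorem 2.4

There are too many sets of $MK$ columns for a union bound. We show instead that all runs on sparse signals belong to a family of $n^{O(K)}$ auxiliary runs, and that the projected matrix satisfies an RIP along each true run. The use of an auxiliary run to obtain independence goes back to Tropp and Gilbert [9], and the use of a net follows [12]. A net alone does not suffice here, since rounding a signal may change one selection and hence all later ones. We will show that $O(K)$ corrections always restore the true run.

Put

$$k_*=K+\lfloor10K/M\rfloor,\qquad d_k=m-kM,\qquad\eta=n^{-45}.$$

By (2.4), $d_k\ge CK\ln n-10K$ for $k\le k_*$. We take $C$ large, so that in particular $d_k\ge500K$, $n>500$ and $k_*<n$.

By Lemma C.1 there is a fixed set $\mathcal X$ of at most $n^{50K}$ nonzero $K$-sparse vectors with the following property. Every nonzero $K$-sparse $\mathbf x$ has a representative $\tilde{\mathbf x}\in\mathcal X$ with the same support $T$ such that

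$$\left\|\frac{\mathbf x_F}{\|\mathbf x_F\|}-\frac{\tilde{\mathbf x}_F}{\|\tilde{\mathbf x}_F\|}\right\|\le\eta\qquad\text{for all }\emptyset\ne F\subseteq T.\tag{3.1}$$

**Step 1. Auxiliary runs.** A *script* is a triple $(\tilde{\mathbf x},E,t)$, where $\tilde{\mathbf x}\in\mathcal X$, $\operatorname{supp}(\tilde{\mathbf x})\subseteq E\subseteq\Omega$, $|E|\le15K$, and $t:E\to\{1,\dots,k_*,\infty\}$ takes each finite value at most $M$ times. There are at most $n^{50K}(n^2)^{15K}=n^{80K}$ scripts.

Given a script, put $\tilde{\mathbf y}=\mathbf A\tilde{\mathbf x}$ and $\Lambda_0=\emptyset$. For $k<k_*$, form $\Lambda_{k+1}$ by adding $M$ indices to $\Lambda_k$. First add all $i\in E$ with $t(i)=k+1$. Fill the remaining places with the indices outside $E\cup\Lambda_k$ that have the largest $\sigma_{\Lambda_k}(\mathbf A_i,\tilde{\mathbf y})$, with ties going to smaller indices.

The set $U_k=E\setminus\Lambda_k=\{i\in E:t(i)>k\}$ is not random, and it decreases with $k$. The construction never computes the score of an index in $E$. Hence

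$$\Lambda_k\text{ and }\mathbf P^\perp_{\Lambda_k}\text{ are determined by }\tilde{\mathbf y}\text{ and the columns outside }U_k.\tag{3.2}$$

Lemma D.1 uses (3.2) to show that, with probability at least $1-n^{-K}$, the following three properties hold.

**(P1)** Any $m$ columns of $\mathbf A$ are linearly independent, and $0.99\le\|\mathbf A\tilde{\mathbf x}\|^2/(m\|\tilde{\mathbf x}\|^2)\le1.01$ for all $\tilde{\mathbf x}\in\mathcal X$.

**(P2)** Take any script and any $k\le k_*$ with $\tilde{\mathbf x}_{U_k}\ne\mathbf 0$. Put $\mathbf p=\tilde{\mathbf x}_{U_k}/\|\tilde{\mathbf x}_{U_k}\|$, $\mathbf B=d_k^{-1/2}\mathbf P^\perp_{\Lambda_k}\mathbf A$ and $\gamma=\|\mathbf B\mathbf p\|$. For all real $\alpha$ and all $\mathbf v\perp\mathbf p$ supported in $U_k$,

$$0.99(\alpha^2\gamma^2+\|\mathbf v\|^2)\le\|\mathbf B(\alpha\mathbf p+\mathbf v)\|^2\le1.01(\alpha^2\gamma^2+\|\mathbf v\|^2).\tag{3.3}$$

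**(P3)** No script has $4K$ distinct indices $i_a,l_a\in E\setminus\operatorname{supp}(\tilde{\mathbf x})$, $1\le a\le2K$, and times $0\le j_1\le\dots\le j_{2K}<k_*$ such that, for every $a$,

$$l_a\in U_{j_a},\qquad\mathbf P^\perp_{\Lambda_{j_a}}\tilde{\mathbf y}\ne\mathbf 0,\qquad|\sigma_{\Lambda_{j_a}}(\mathbf A_{l_a},\tilde{\mathbf y})-\sigma_{\Lambda_{j_a}}(\mathbf A_{i_a},\tilde{\mathbf y})|\le6\eta.\tag{3.4}$$

The rest of the proof is deterministic. Fix a matrix satisfying (P1)–(P3), a nonzero $K$-sparse $\mathbf x$, and its representative $\tilde{\mathbf x}$. For each time $k\le k_*$ that the true run reaches with $F^k\ne\emptyset$, put

$$\mathbf B_k=\frac{\mathbf P^\perp_{T^k}\mathbf A}{\sqrt{d_k}},\quad\mathbf p_k=\frac{\tilde{\mathbf x}_{F^k}}{\|\tilde{\mathbf x}_{F^k}\|},\quad\mathbf q_k=\frac{\mathbf x_{F^k}}{\|\mathbf x_{F^k}\|},\quad\gamma_k=\|\mathbf B_k\mathbf p_k\|.$$

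Also put $R_k=\|\mathbf r^k\|^2/d_k=\|\mathbf B_k\mathbf x_{F^k}\|^2$.

Call a vector *$k$-admissible* if it vanishes on $T^k$ and has at most $10K$ nonzero entries outside $T$. Call the time $k$ *regular* if

(a) inequality (3.3) holds with $\mathbf B_k,\mathbf p_k,\gamma_k$ for all $k$-admissible vectors $\alpha\mathbf p_k+\mathbf v$ with $\mathbf v\perp\mathbf p_k$, and

(b) $0.95\le\gamma_k^2\le1.05$.

At a regular time,

$$0.9\|\mathbf u\|^2\le\|\mathbf B_k\mathbf u\|^2\le1.1\|\mathbf u\|^2\qquad\text{for all $k$-admissible }\mathbf u.\tag{3.5}$$

We prove by induction that every time $k\le k_*$ reached with $F^k\ne\emptyset$ is regular. Assume that all times before $k$ are regular.

**Step 2. Proof of (a).** Let $j<k$ and $i\notin T^j$. The scores of $\mathbf A_i$ at $T^j$ for $\mathbf y$ and $\tilde{\mathbf y}$ have the form $|\langle\mathbf c,\mathbf z/\|\mathbf z\|\rangle|$, with $\mathbf z=\mathbf B_j\mathbf q_j$ and $\mathbf z=\mathbf B_j\mathbf p_j$ respectively. Here $\mathbf c$ is $\mathbf B_j\mathbf e_i$ for gOMP and its normalization for MOLS, so $\|\mathbf c\|\le\sqrt{1.1}$. By (3.1) and (3.5),

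$$|\sigma_{T^j}(\mathbf A_i,\mathbf y)-\sigma_{T^j}(\mathbf A_i,\tilde{\mathbf y})|\le\sqrt{1.1}\,\frac{2\|\mathbf B_j(\mathbf q_j-\mathbf p_j)\|}{\|\mathbf B_j\mathbf q_j\|}\le3\eta.\tag{3.6}$$

An *inversion at time $j<k$* is a pair $(i,l)$ with

$$i\in S^{j+1},\qquad l\notin T^{j+1},\qquad\sigma_{T^j}(\mathbf A_l,\tilde{\mathbf y})\ge\sigma_{T^j}(\mathbf A_i,\tilde{\mathbf y}).$$

The true run preferred $i$ to $l$, so by (3.6) these two scores differ by at most $6\eta$.

For $E\supseteq T$ with $|E|\le15K$, consider the script in which $t(i)$ is the iteration at which the true run selects $i$, with $t(i)=\infty$ for $i\notin T^k$. We claim that, for $j\le k$,

$$E\text{ meets every inversion at times before }j\quad\Longrightarrow\quad\Lambda_h=T^h\text{ for all }h\le j.\tag{3.7}$$

Indeed, suppose $\Lambda_h=T^h$ with $h<j$. The script first adds $S^{h+1}\cap E$. Each index of $S^{h+1}\setminus E$ has a strictly larger score for $\tilde{\mathbf y}$ than each index outside $E\cup T^{h+1}$. The remaining places therefore go to $S^{h+1}\setminus E$, and (3.7) follows by induction.

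Now start with $E=T$ and scan the inversions in order of time. Whenever one is disjoint from the current $E$, add both of its indices. Suppose that $2K$ pairs get added, and stop at that point, say at time $j$. Then $E$ meets all inversions before time $j$, so $\Lambda_h=T^h$ for $h\le j$. Since $\gamma_h>0$ at these times, the added pairs satisfy (3.4). This contradicts (P3).

The scan therefore ends with a set $E_0\supseteq T$ of size at most $5K$ that meets every inversion before time $k$. For a $k$-admissible $\mathbf u$, take $E=E_0\cup\operatorname{supp}(\mathbf u)$. Then $|E|\le15K$, and (3.7) gives $\Lambda_k=T^k$. Moreover $\operatorname{supp}(\mathbf u)\subseteq U_k$ and $\tilde{\mathbf x}_{U_k}=\tilde{\mathbf x}_{F^k}$. Thus (P2) proves (a).

**Step 3. Proof of (b).** Property (P2) gives no control of $\gamma_k$, because the run depends on $\mathbf A\mathbf p_k$. We estimate $\gamma_k$ from an earlier time. For $k=0$, (b) follows from (P1), so let $k\ge1$.

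Let $j$ be the largest time before $k$ with $\|\mathbf x_{F^j}\|\ge2\|\mathbf x_{F^k}\|$, and let $j=0$ if there is none. If $k-j\ge2$, apply Lemma E.1 at the times $h=j+1,\dots,k-2$ with $H=F^h$. Together with (3.5), this gives

$$0.9\|\mathbf x_{F^k}\|^2\le R_{k-1}\le e^{-(k-j-2)M/(5K)}R_{j+1}\le4.4\,e^{-(k-j-2)M/(5K)}\|\mathbf x_{F^k}\|^2.$$

Since $5\ln(44/9)<8$, we obtain

$$|T^k\setminus T^j|=(k-j)M\le10K,\qquad1\le d_j/d_k\le1.02.\tag{3.8}$$

These bounds also hold if $k-j=1$.

Put $\beta=\langle\mathbf p_j,\mathbf p_k\rangle$. We claim that

$$\beta^2|\gamma_j^2-1|\le0.016,\qquad\beta^2|\gamma_j^{-2}-1|\le0.016.\tag{3.9}$$

If $j=0$, this follows from (P1). Otherwise $\langle\mathbf q_j,\mathbf q_k\rangle=\|\mathbf x_{F^k}\|/\|\mathbf x_{F^j}\|\le1/2$. Then $\beta^2\le(1/2+2\eta)^2\le0.3$, and (3.9) follows from (b) at time $j$.

By the least squares property of the projection,

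$$\gamma_k^2=\frac{d_j}{d_k}\min\big\{\|\mathbf B_j\mathbf u\|^2:\ \operatorname{supp}(\mathbf u-\mathbf p_k)\subseteq T^k\setminus T^j\big\}.\tag{3.10}$$

Every $\mathbf u$ in (3.10) is $j$-admissible by (3.8). Taking $\mathbf u=\mathbf p_k$ gives

$$\gamma_k^2\le1.02\cdot1.01\,(\beta^2\gamma_j^2+1-\beta^2)\le1.02\cdot1.01\cdot1.016<1.05.$$

For the lower bound, write any such $\mathbf u$ as $\alpha\mathbf p_j+\mathbf v$ with $\mathbf v\perp\mathbf p_j$. The Cauchy–Schwarz inequality gives

$$1=\langle\mathbf u,\mathbf p_k\rangle^2=\big(\alpha\beta+\langle\mathbf v,\mathbf p_k-\beta\mathbf p_j\rangle\big)^2\le(\alpha^2\gamma_j^2+\|\mathbf v\|^2)(\beta^2\gamma_j^{-2}+1-\beta^2).$$

By (a) at time $j$ and (3.9), $\gamma_k^2\ge0.99/1.016>0.95$. This proves (b) and completes the induction.

**Step 4. Termination.** At a regular time we have $\mathbf r^k\ne\mathbf 0$ and $k<m/M$, so the algorithm continues. By Lemma E.2, if the times $0,\dots,\ell$ are regular, then $\ell<k_*$, and $\ell<K$ when $M\ge80$. Hence $F^k=\emptyset$ for some $k\le k_*$, and for some $k\le K$ when $M\ge80$. The columns indexed by $T^k$ are independent by (P1), so $\mathbf x^k=\mathbf x$. □

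## 4 Conclusion

For almost every matrix with $n\ge MK$ columns, MOLS and gOMP need at least $K$ iterations and more than $M(K-1)$ measurements to recover all $K$-sparse signals. In the noiseless setting and under (2.4), Gaussian matrices attain the first bound exactly for $M\ge80$, and the second up to an additive $O(K\ln n)$. The lower bounds also limit any guarantee whose error is proportional to $\|\mathbf w\|_2$. The upper bound is proved only for $\mathbf w=\mathbf 0$, and its constants have not been optimized.

## Appendix A

**Proof of Theorem 2.2** (i) By Lemma 2.1, almost every $\mathbf A$ has the following two properties. Every set of at most $m$ columns is independent. For every $\Lambda$ with $|\Lambda|<m$ and every $i\notin\Lambda$, the scores $\sigma_\Lambda(\mathbf A_l,\mathbf A_i)$, $l\notin\Lambda$, are distinct, except for MOLS with $|\Lambda|=m-1$. In that exceptional case all scores equal $1$ for every nonzero residual.

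Put $q=\min\{K-1,\lceil m/M\rceil\}$ and $\Lambda_0=\emptyset$. For $0\le k\le q$, let $i_k=\min(\Omega\setminus\Lambda_k)$. For $k<q$, obtain $\Lambda_{k+1}$ from $\Lambda_k$ by one selection step with residual $\mathbf P^\perp_{\Lambda_k}\mathbf A_{i_k}$. This is possible because $n\ge MK$. Define

$$T=\{i_0,\dots,i_q\},\qquad\mathbf x=\sum_{i\in T}t^i\mathbf e_i,\qquad t>0.$$

The signal is $K$-sparse, and $i_k$ is the smallest element of $T\setminus\Lambda_k$. Thus, if $kM<m$,

$$t^{-i_k}\mathbf P^\perp_{\Lambda_k}\mathbf A\mathbf x\longrightarrow\mathbf P^\perp_{\Lambda_k}\mathbf A_{i_k}\ne\mathbf 0\qquad(t\to0).$$

Strict inequalities between scores persist for small $t$, and in the exceptional case the selection does not depend on the nonzero residual. By induction, for small $t$ we have $T^k=\Lambda_k$ for all $k\le q$, and $\mathbf r^k\ne\mathbf 0$ if also $kM<m$. The support index $i_q$ is missing from $T^q$. Either $q=K-1$ or the algorithm stops after $q$ iterations. If $m\le M(K-1)$, then $q=\lceil m/M\rceil$ and it does stop.

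(ii) For $i\in T$, let $\mathcal E_i$ be the event that $i$ is selected when the algorithm is run on $\mathbf y$ using only the columns in $(\Omega\setminus T)\cup\{i\}$. Suppose the full run selects a support index, and let $i$ be one selected in the first such iteration. The two runs agree before that iteration, and $\mathcal E_i$ occurs.

The vectors $\mathbf A_i$ and $\mathbf y/\sqrt K$ are Gaussian with coordinatewise correlation $\rho=K^{-1/2}$, and they are independent of the columns outside $T$. Let $\mathbb Q$ be the law under which these two vectors are also independent of each other. Under $\mathbb Q$, the $n-K+1$ available columns are exchangeable, and fewer than $m+M$ are selected. By Lemma 2.1, ties almost surely occur only in a last MOLS iteration with one dimension left. That iteration does not select $i$, since at least $M$ smaller indices remain. Hence

$$\mathbb Q(\mathcal E_i)\le\frac{m+M}{n-K+1}.$$

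A Gaussian integration in each coordinate gives

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=(1-\rho^2)^{-m}\le e^{2m/K}.$$

By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E_i)\le e^{m/K}\mathbb Q(\mathcal E_i)^{1/2}$. Summing over $i\in T$ proves (2.2). □

## Appendix B

**Proof of Theorem 2.3** As in earlier counterexamples for OMP, such as [15], we use a low-rank perturbation of the identity as a Gram matrix.

Put $n=m+1$, $\tau=1/n$ and $N=(M-1)(K-2)\ge2$. Partition $\Omega$ into $T=\{1,\dots,K\}$, a set $D$ of size $N$, and a set $D'$ of size $m-M(K-2)-1$. Define $\mathbf c\in\mathbb R^n$ by

$$c_l=\begin{cases}1,&l\in D,\\ 1/2,&1\le l\le K-2,\\ \tau,&l\in\{K-1,K\},\\ \tau^2,&l\in D'.\end{cases}$$

Let the rows of $\mathbf G$ be an orthonormal basis of $\mathbf c^\perp$, and let $\mathbf A$ be $\mathbf G$ with normalized columns. The kernel of $\mathbf G$ is spanned by a vector with no zero entries, so any $m$ columns are independent. Since $\mathbf G^{\mathsf T}\mathbf G=\mathbf I-\mathbf c\mathbf c^{\mathsf T}/\|\mathbf c\|^2$, we have

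$$|\langle\mathbf A_i,\mathbf A_l\rangle|\le\frac1{\|\mathbf c\|^2-1}\le\frac1{N-1}\qquad(i\ne l).$$

Gershgorin's theorem gives (2.3).

Take $\mathbf y=\mathbf G\mathbf z$, where

$$\mathbf z=\sum_{j=1}^{K-2}t^j\mathbf e_j+t^{K-1}(\mathbf e_{K-1}+\mathbf e_K)$$

and $t>0$ is small. Then $\mathbf y=\mathbf A\mathbf x$ for a signal $\mathbf x$ with support $T$.

At time $k$, put $U=\Omega\setminus T^k$ and $\mathbf p=\mathbf c_U/\|\mathbf c_U\|$. For any $\mathbf u$ we have $\|\mathbf G\mathbf u\|=\operatorname{dist}(\mathbf u,\mathbb R\mathbf c)$. Minimizing over the coordinates in $T^k$ gives $\|\mathbf P^\perp_{T^k}\mathbf G\mathbf u\|=\operatorname{dist}(\mathbf u_U,\mathbb R\mathbf p)$. By polarization, the indices $l\in U$ are ranked by $|g_l|/\nu_l$, where

$$g_l=z_l-\langle\mathbf p,\mathbf z\rangle p_l,\qquad\nu_l^2=\begin{cases}1-p_l^2&\text{for MOLS},\\ 1-c_l^2/\|\mathbf c\|^2&\text{for gOMP}.\end{cases}$$

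We claim that iteration $j\le K-2$ selects $j$ and $M-1$ indices of $D$. Assume this for the earlier iterations. As $t\to0$,

$$t^{-j}g_j\to1-p_j^2,\qquad t^{-j}|g_l|\to p_jp_l\quad(l\ne j).$$

The quantity $p_jp_l/\nu_l$ increases strictly with $c_l$. It is also smaller than $(1-p_j^2)/\nu_j$. For MOLS this is equivalent to $p_j^2+p_l^2<1$. For gOMP it follows from $p_j^2\le1/5$, $p_jp_l\le1/2$ and $\nu_l^2\ge1/2$. At least $M-1$ indices of $D$ remain, so the claim holds for small $t$.

After $K-2$ iterations, $D$ is exhausted. Suppose that $U$ consists of $K-1$, $K$ and $h\ge1$ indices of $D'$. Then $1/2\le\nu_l^2\le1$ on $U$, and

$$g_{K-1}=g_K=\frac{t^{K-1}h\tau^2}{2+h\tau^2},\qquad|g_l|=\frac{2t^{K-1}\tau}{2+h\tau^2}\quad(l\in U\cap D').$$

Since $h\tau<1$, every remaining index of $D'$ outranks $K-1$ and $K$. The algorithm stops after selecting $m$ of the $m+1$ indices, and the omitted index is $K-1$ or $K$. □

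## Appendix C

**Lemma C.1** For $n\ge4$ and $K\le n$, there is a set $\mathcal X$ of at most $n^{50K}$ nonzero $K$-sparse vectors with property (3.1).

**Proof** Put $N=n^{48}$. List the support of $\mathbf x$ as $i_1,\dots,i_h$ in order of decreasing magnitude. Round each ratio $|x_{i_{a+1}}/x_{i_a}|\in(0,1]$ up to a multiple of $1/N$. Let $\tilde{\mathbf x}$ have the support and signs of $\mathbf x$, the rounded ratios, and $|\tilde x_{i_1}|=1$. The number of possible results is at most

$$\sum_{h=1}^K(2nN)^h\le(4nN)^K\le n^{50K}.$$

Let $i$ be the first element of $F$ in the list. The nonzero entries of $\mathbf x_F/|x_i|$ and $\tilde{\mathbf x}_F/|\tilde x_i|$ are signed products of at most $K$ ratios in $(0,1]$, so corresponding entries differ by at most $K/N$. Both vectors have norm at least $1$. Their normalizations therefore differ by at most $2K^{3/2}/N\le\eta$. □

## Appendix D

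**Lemma D.1** If $\mathbf A$ is Gaussian and (2.4) holds with $C$ large enough, then (P1)–(P3) hold with probability at least $1-n^{-K}$.

**Proof** We use the following bound [14, Corollary 5.35]. For $r\le d$ and $s\ge0$, all singular values of a $d\times r$ Gaussian matrix lie within $\sqrt r+s$ of $\sqrt d$, with probability at least $1-2e^{-s^2/2}$. Choose $C$ so that $\sqrt{15K}+1\le\sqrt{d_{k_*}}/1000$.

For (P2), fix a script and a time $k$. Let the $r\le15K$ columns of $\mathbf V$ be an orthonormal basis of the vectors supported in $U_k$ and orthogonal to $\mathbf p$. We may assume $r\ge1$. The vectors $\tilde{\mathbf x}$, $\mathbf p$ and $\mathbf e_i$, $i\notin U_k$, are orthogonal to these columns. By (3.2), $\mathbf P^\perp_{\Lambda_k}$ and $\mathbf B\mathbf p$ are therefore functions of $\mathbf A(\mathbf I-\mathbf V\mathbf V^{\mathsf T})$, which is independent of the Gaussian matrix $\mathbf A\mathbf V$.

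Condition on $\mathbf A(\mathbf I-\mathbf V\mathbf V^{\mathsf T})$. Almost surely the projector has rank $d_k$. In an orthonormal basis of its range, $\sqrt{d_k}\,\mathbf B\mathbf V$ is a $d_k\times r$ Gaussian matrix. If $\gamma>0$, then $\sqrt{d_k}\,(\mathbf B\mathbf V)^{\mathsf T}\mathbf B\mathbf p/\gamma$ is a Gaussian vector in $\mathbb R^r$. Apply the singular value bound to both, with $s=\sqrt{d_k}/1000$. Except with probability $4\exp(-d_k/(2\cdot10^6))$, all $\mathbf v$ in the range of $\mathbf V$ satisfy

$$\big|\|\mathbf B\mathbf v\|^2-\|\mathbf v\|^2\big|\le0.005\|\mathbf v\|^2,\qquad|\langle\mathbf B\mathbf v,\mathbf B\mathbf p\rangle|\le0.002\,\gamma\|\mathbf v\|.$$

Expanding $\|\mathbf B(\alpha\mathbf p+\mathbf v)\|^2$ gives (3.3).

The same singular value bound, applied to $\mathbf A\tilde{\mathbf x}/\|\tilde{\mathbf x}\|$, gives the norm estimate in (P1). Linear independence holds almost surely. Thus (P1) or (P2) fails with probability at most

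$$6n^{80K+1}\exp\big(-d_{k_*}/(2\cdot10^6)\big)\le n^{-2K},$$

provided $C$ is large.

For (P3), fix a script and triples $(i_a,l_a,j_a)$ as in its statement, with $l_a\in U_{j_a}$. There are at most $n^{80K}n^{6K}$ choices. Reveal all columns except $\mathbf A_{l_1},\dots,\mathbf A_{l_{2K}}$. This determines $\tilde{\mathbf y}$ and every $\mathbf A_{i_a}$. Then reveal the remaining columns in order.

For $b\ge a$ we have $l_b\in U_{j_b}\subseteq U_{j_a}$. By (3.2), the projector $\mathbf P^\perp_{\Lambda_{j_a}}$ is known before $\mathbf A_{l_a}$ is revealed. By Lemma 2.1, the conditional probability of the $a$-th event in (3.4) is at most $12\eta\sqrt m\le n^{-44}$. That event is decided once $\mathbf A_{l_a}$ is revealed. All $2K$ events therefore occur with probability at most $n^{-88K}$.

Hence (P3) fails with probability at most $n^{-2K}$. The total failure probability is at most $2n^{-2K}\le n^{-K}$. □

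## Appendix E

We keep the notation of Section 3. The two lemmas below adapt the residual estimates and dyadic counting of Zhang [10] and of [5, 7]. They use the RIP only for the current projected matrix.

**Lemma E.1** Let $k<k_*$ be regular, and let $H\subseteq F^k$ satisfy $\|\mathbf x_H\|^2\ge\frac12\|\mathbf x_{F^k}\|^2$. Then

$$R_{k+1}\le e^{-\mu/5}R_k,\qquad\mu=\min\{1,M/|H|\}.$$

If $S^{k+1}\cap T=\emptyset$, the same bound holds with $\mu=M/|H|$.

**Proof** Write $F=F^k$, $S=S^{k+1}$, $\mathbf z=\mathbf B_k\mathbf x_F$, $\mathbf b_i=\mathbf B_k\mathbf e_i$ and $g_i=\langle\mathbf b_i,\mathbf z\rangle$. By (3.5),

$$\langle\mathbf g,\mathbf x_H\rangle\ge\|\mathbf x_H\|^2-0.1\|\mathbf x_H\|\|\mathbf x_F\|,$$

so $\|\mathbf g_H\|\ge0.6\|\mathbf x_F\|$.

For either choice of $\mu$, the selection rule makes the sum of squared scores over $S$ at least $\mu$ times the sum over $H$. Since $0.9\le\|\mathbf b_i\|^2\le1.1$ for $i\notin T^k$, both algorithms satisfy $\|\mathbf g_S\|^2\ge(0.9/1.1)\mu\|\mathbf g_H\|^2$. The projection of $\mathbf z$ onto the span of $\{\mathbf b_i:i\in S\}$ thus has squared norm at least

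$$\frac{\|\mathbf g_S\|^2}{1.1}\ge\frac{0.9\cdot0.36}{1.1^3}\,\mu R_k\ge0.24\,\mu R_k.$$

Subtracting this projection from $\mathbf z$ leaves $\mathbf r^{k+1}/\sqrt{d_k}$. Hence

$$R_{k+1}\le(1+M/d_{k+1})(1-0.24\mu)R_k.$$

The lemma follows because $\mu\ge M/K$ and $d_{k+1}\ge25K$. □

**Lemma E.2** If $\ell\le k_*$ and the times $0,\dots,\ell$ are regular, then $\ell+1\le K+10K/M$. If $M\ge80$, then $\ell+1\le K$.

**Proof** For this proof only, redefine $F^k=\emptyset$ for $k>\ell$. Put $k_0=0$, and let $k_{a+1}$ be the first $k>k_a$ with $\|\mathbf x_{F^k}\|^2\le\frac12\|\mathbf x_{F^{k_a}}\|^2$. Stop at $k_b=\ell+1$ and put $k_{b+1}=k_b$. Define

$$\theta_a=|F^{k_a}\setminus F^{k_{a+1}}|\quad(a\le b),\qquad h_a=\theta_a+\theta_{a+1}\quad(a<b).$$

Then $\sum_a\theta_a\le K$ and $\sum_ah_a\le2K$.

Fix $a<b$ and consider the steps $k\to k+1$ with $k_a\le k\le k_{a+1}-2$. For each of them,

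$$\|\mathbf x_{F^{k_{a+2}}}\|^2\le\tfrac14\|\mathbf x_{F^{k_a}}\|^2\le\tfrac12\|\mathbf x_{F^k}\|^2.$$

Lemma E.1 therefore applies with $H=F^k\setminus F^{k_{a+2}}$, which has at most $h_a$ elements. Each of these steps lowers $\ln R_k$ by at least $\frac15\min\{1,M/h_a\}$, and by at least $M/(5h_a)$ if it selects no support index. By (3.5), their total decrease is at most $\ln(2\cdot1.1/0.9)<1$.

Consequently there are at most $5\max\{1,h_a/M\}$ such steps, and at most $5h_a/M$ of them select no support index. At most $\theta_a-1$ of them do select one, because the final step $k_{a+1}-1\to k_{a+1}$ also removes an index from $F^k$. Thus

$$k_{a+1}-k_a\le\min\{\theta_a,6\}+\lfloor5h_a/M\rfloor.\tag{E.1}$$

Summing gives $\ell+1\le K+10K/M$.

Since $\lfloor5h_a/M\rfloor\le\lfloor10\theta_a/M\rfloor+\lfloor10\theta_{a+1}/M\rfloor$, inequality (E.1) also gives

$$\ell+1\le\sum_{a<b}\Big(\min\{\theta_a,6\}+2\lfloor10\theta_a/M\rfloor\Big).$$

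Let $M\ge80$. If $\theta_a<M/10$, the $a$-th term is at most $\theta_a$. Otherwise $\theta_a\ge8$, and the term is at most $6+\theta_a/4\le\theta_a$. Hence $\ell+1\le K$. □
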